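# Optimal Deterministic Schedules for Time-triggered Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In time-triggered federated learning (TT-Fed), a clock decides who uploads, and the server applies each update on arrival. Such a schedule is fixed before the data are seen, so the data may be arranged against it. We determine what this costs. We first show that, with suitable aggregation weights, the heterogeneity error of TT-Fed is governed by the greatest common divisors of its tier periods. We then optimize over all deterministic partial-participation schedules and step sizes. For $n$ users with $L$-smooth non-convex losses, heterogeneity $\sigma$ and initial gap $\Delta$, the optimal number of uploads for reaching a small gradient norm $\varepsilon$ is

$$\Theta\Big(L\Delta\big(n\,\sigma^{1/3}\varepsilon^{-7/3}+\sqrt n\,\sigma\,\varepsilon^{-3}\big)\Big).$$

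An explicit sequence of permutations attains this number, and so does TT-Fed with periods $n+1,\dots,2n$. The previous guarantee for deterministic orders was $O(L\Delta n\sigma\varepsilon^{-3})$. For $\varepsilon\le\sigma n^{-3/4}$, both schedules match random reshuffling, and no random or adaptive order does better. We also determine the strongly convex rate up to logarithmic factors.

## I. Introduction

Synchronous federated learning (FL) waits for its slowest user, while asynchronous FL aggregates whenever an update arrives. TT-Fed [2] lies between the two. It aggregates at fixed intervals, and a user in tier $m$ takes part in every $m$-th aggregation. Zhang, Deng and Mahmoodi [1] added model pruning and chose pruning ratios and bandwidth by minimizing a bound on the gradient norm. Their bound has terms that do not vanish even without pruning. It leaves open how well a time-triggered system can learn and which tiers it should use.

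Behind this lies a basic question about incremental gradient methods. Suppose each of $n$ users is visited once per pass. Every order reaches gradient norm $\varepsilon$ within $O(L\Delta(n\varepsilon^{-2}+n\sigma\varepsilon^{-3}))$ uploads [3], [4]. Random reshuffling (RR), which draws a new permutation for each pass, improves the second $n$ to $\sqrt n$ [3]. For strongly convex losses, the gap between a repeated order and RR is known to be real, and the rate of RR is tight [5]–[7]. Faster orders exist, but their guarantees use quadratic losses and random permutations [8], or orders computed from the gradients [9].

General analyses bound the error of an order by its accumulated gradient errors [10]–[12]. To our knowledge, no deterministic, data-independent order was known to achieve the rate of RR for general smooth losses, and the best rate of such orders was unknown.

This paper makes four contributions.

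1. We prove a convergence bound for TT-Fed with arbitrary tiers, staleness and pruning. Pruning causes its only error floor. Its leading heterogeneity term is a sum of squared greatest common divisors (Theorem 1).
2. We give two explicit deterministic schedules with the upload count stated in the abstract (Theorem 2).
3. We prove a matching lower bound for all deterministic schedules, all step sizes up to $1/L$, and the best iterate. Its second term also holds for random and adaptive orders (Theorem 3).
4. We determine the corresponding strongly convex rate up to logarithms (Theorem 4).

Several tools come from earlier work. Shifted reference points are used in [3]. Turning oscillation into bias with a piecewise quadratic loss comes from [6], [7]. Building a hard function along a prescribed trajectory follows [15].

Section II describes the model, Section III analyzes TT-Fed, and Section IV solves the scheduling problem. Section V compares the rates and Section VI concludes. All proofs are in the appendices.

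## II. System Model

There are $n\ge2$ users with losses $f_i$ on a Euclidean space and data shares $p_i>0$ summing to one. The server minimizes $F=\sum_i p_if_i$ starting from $w_0$. Throughout, $c$ and $C$ denote small and large positive absolute constants.

### A. TT-Fed With Model Pruning

User $i$ has an integer tier $m_i\le M$ and an offset $o_i$. It belongs to the set $\mathcal U_k$ of users uploading at step $k$ when $k+1\equiv o_i\pmod{m_i}$. In [1] and [2], all offsets are zero.

An uploading user has trained on a copy $\tilde w_{k,i}$ of the stale model $w_{k+1-m_i}$, pruned with ratio $\rho_i$. Models with negative index mean $w_0$. Local training and aggregation together give

$$w_{k+1}=w_k+\sum_{i\in\mathcal U_k}\alpha_i\Big(\tilde w_{k,i}-\frac1{2L}\nabla f_i(\tilde w_{k,i})-w_k\Big).\tag{1}$$

This is the aggregation rule of [1], with the local learning rate used in its analysis. We replace its heuristic weights by

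$$\alpha_i=2L\eta\,p_im_i,\tag{2}$$

where $\eta$ is a global step size. Each user then has long-run influence proportional to its data share. Rescaling of this kind is familiar in asynchronous optimization; see, e.g., [13].

### B. General Schedules

To compare orders, we take $p_i=1/n$ and no pruning. A *deterministic schedule* fixes, before the losses are known, sets $\mathcal U_k$ and weights $\eta_{k,i}>0$ for $0\le k<K$. It runs

$$w_{k+1}=w_k-\sum_{i\in\mathcal U_k}\eta_{k,i}\nabla f_i(w_k),\qquad 1\le|\mathcal U_k|\le\frac n2,\qquad \eta_k:=\sum_{i\in\mathcal U_k}\eta_{k,i}\le\frac1L.\tag{3}$$

Its cost is the number of uploads, $T=\sum_k|\mathcal U_k|$. The class contains all deterministic shuffling methods, with arbitrary step-size sequences below $1/L$.

An *adaptive order* fixes only the numbers $\eta_k$ and $|\mathcal U_k|$ in advance. It may choose the users and divide $\eta_k$ among them in any way, using randomness or full knowledge of the losses.

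### C. Problem Formulation

We seek the least $T$ for which some deterministic schedule guarantees $\min_k\|\nabla F(w_k)\|\le\varepsilon$. The guarantee must hold in every dimension and for all losses satisfying Assumptions 1–3 below.

## III. Convergence Analysis

We use the following assumptions.

1. **Smoothness:** each $\nabla f_i$ is $L$-Lipschitz.
2. **Bounded initial gap:** $F(w_0)-\inf F\le\Delta$.
3. **Bounded heterogeneity:** $\|\nabla f_i(w)-\nabla F(w)\|\le\sigma$ for all $i$ and $w$.
4. **Pruning error:** $\|\tilde w_{k,i}-w_{k+1-m_i}\|^2\le\rho_iW^2$. This is the deterministic form of the pruning assumption in [1].

The tiers enter through

$$\Gamma=\sum_{i,j}p_ip_j\big(\gcd(m_i,m_j)^2-1\big).\tag{4}$$

**Theorem 1:** Let Assumptions 1–4 hold, let $\eta LM\le c$, and let $K$ be a multiple of $M$. For all offsets, the iterates (1)–(2) satisfy

$$\begin{aligned}\frac1K\sum_{k<K}\|\nabla F(w_k)\|^2\le C\Big[&\frac{\Delta}{\eta K}+\sigma^2\big((\eta L)^2\Gamma+(\eta L)^6\Gamma^2M^4\big)\\&+\frac{\sigma^2M^2\big(\eta L+(\eta L)^2\Gamma\big)}{K}+L^2W^2\sum_ip_i\rho_i\Big].\end{aligned}\tag{5}$$

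Conversely, suppose the offsets and pruning ratios are zero and tier 1 holds a share $\pi$ of the data. Then there are quadratic losses satisfying Assumptions 1–3 for which, as $\eta\to0$,

$$\liminf_{K\to\infty}\frac1K\sum_{k<K}\|\nabla F(w_k)\|^2\ge(1-o(1))\frac{\pi^2}{12}\,\sigma^2(\eta L)^2\Gamma.\tag{6}$$

*Proof:* See Appendix A.

*Remark 1:* Without pruning, the number of rounds needed as $\varepsilon\to0$ is $O(L\Delta\sigma\sqrt\Gamma\,\varepsilon^{-3})$ whenever $\Gamma>0$. Two tiers reinforce each other's drift only through their common divisor. For example, with equal shares, $n$ users of period $n$ give $\Gamma=n^2-1$. The slower periods $n+1,\dots,2n$ give $\Gamma\le8n$. The pruning term remains linear in the ratios, which is the form optimized in [1].

## IV. Optimal Solution

In this section $p_i=1/n$ and $\rho_i=0$. Put

$$T^*=L\Delta\Big(\frac{n\,\sigma^{1/3}}{\varepsilon^{7/3}}+\frac{\sqrt n\,\sigma}{\varepsilon^{3}}\Big),\qquad \varepsilon_0=\min\Big\{\sigma,\frac{(L\Delta)^{3/2}}{\sigma^2}\Big\}.\tag{7}$$

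The threshold $\varepsilon_0$ does not depend on $n$. Taking a weighted geometric mean shows that $\varepsilon_0\le L\Delta/\sigma$.

### A. Two Optimal Schedules

**Schedule A (distinct tiers).** Run TT-Fed with $m_i=n+i$ and zero offsets. It makes at most one upload per round on average.

**Schedule B (field permutations).** Let $N$ be the power of two with $n\le N<2n$. Label the users by distinct elements of the field $\mathbb F_N$. Fix a generator $\omega$ of its multiplicative group and a basis over $\mathbb F_2$. Let $x_j$ be the element whose coordinates are the binary digits of $j$. In pass $e=0,1,\dots$, visit

$$\omega^ex_0,\ \omega^ex_1,\ \dots,\ \omega^ex_{N-1},$$

skipping unused labels. At each visit, take one gradient step of size $\eta$. This schedule belongs to the class (3).

**Theorem 2:** Let Assumptions 1–3 hold, let $\varepsilon\le\varepsilon_0$, and set

$$\eta=\frac cL\min\Big\{\frac{(\varepsilon/\sigma)^{1/3}}{n},\ \frac{\varepsilon}{\sigma\sqrt n}\Big\}.$$

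Each of Schedules A and B achieves $\frac1K\sum_{k<K}\|\nabla F(w_k)\|^2\le\varepsilon^2$ with at most $CT^*$ uploads.

*Proof:* See Appendix B.

### B. Matching Lower Bound

**Theorem 3:** Let $\varepsilon\le c\,\varepsilon_0$.

(a) For every deterministic schedule with $T\le cT^*$, there are losses satisfying Assumptions 1–3 such that $\|\nabla F(w_k)\|\ge\varepsilon$ for all $0\le k\le K$.

(b) If also $\varepsilon\le c\sigma/\sqrt n$, the same conclusion holds for every adaptive order with $T\le cL\Delta\sqrt n\,\sigma\varepsilon^{-3}$.

*Proof:* See Appendix C.

*Remark 2:* The answer to the problem of Section II-C is therefore $\Theta(T^*)$. The exponent $7/3$ has a simple origin. Spending $\sigma\varepsilon/L$ of the initial gap moves the model far enough for the users' gradients to be rearranged completely. One arrangement can obstruct about $(\sigma/\varepsilon)^{4/3}$ passes of an order known in advance. There is room for about $L\Delta/(\sigma\varepsilon)$ arrangements.

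### C. Strongly Convex Losses

Now let each $f_i$ be $\mu$-strongly convex, with $L/\mu\ge4$, and keep Assumptions 1 and 3. Let $w^*$ minimize $F$, with $\|w_0-w^*\|\le R_0$. For a budget of $nE$ uploads, where $E$ is an integer, put

$$\mathcal E=\frac{L\sigma^2}{\mu^3E^2\min\{n,E\}}.$$

**Theorem 4:**

(a) If $\ell\ge1$ and $\eta=\ell/(\mu nE)\le1/L$, Schedule B satisfies
$$\|w_{nE}-w^*\|^2\le e^{-\ell}R_0^2+C\ell^3\mathcal E.$$

(b) If $E\ge L/\mu$, every deterministic schedule with $T\le nE$ has an instance with
$$\|w_K-w^*\|^2\ge c\min\{R_0^2,\mathcal E\}.$$
For adaptive orders, the same holds with $n$ in place of $\min\{n,E\}$.

*Proof:* See Appendix D.

## V. Comparison of Rates

The table gives worst-case non-convex upload counts in units of $L\Delta/\varepsilon^2$, up to constants. The entries are evaluations of the bounds, not simulations.

| Order of $\varepsilon/\sigma$ | Earlier deterministic bound [3], [4] | Optimal deterministic schedule | Optimal adaptive order, attained by RR |
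|---|---|---|---|
| $n^{-1/2}$ | $n^{3/2}$ | $n^{7/6}$ | $n$ |
| $n^{-3/4}$ | $n^{7/4}$ | $n^{5/4}$ | $n^{5/4}$ |
| $n^{-1}$ | $n^{2}$ | $n^{3/2}$ | $n^{3/2}$ |

Randomness gains a factor $n^{1/6}$ in the first row and nothing in the other two. Theorem 3(b) uses dimension $n+2$, so it is consistent with the dimension-dependent gains of [9].

The lower bounds concern the class (3), in which updates are applied as they arrive. Synchronous gradient descent, which needs $O(nL\Delta/\varepsilon^2)$ uploads, is outside this class. So are methods that store gradients at the server, such as [14]. All our results assume one exact local gradient per upload.

## VI. Conclusion

We determined the optimal upload complexity of deterministic partial-participation schedules for smooth non-convex losses. At high accuracy it equals that of random reshuffling, and TT-Fed attains it by giving users distinct consecutive periods. For general tiers, the leading heterogeneity error is controlled by the divisor sum (4). Several local steps and limits on peak bandwidth remain to be treated.

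## Appendix A: Proof of Theorem 1

Write (1) as $w_{k+1}=w_k-\eta\sum_ia_{k,i}G_{k,i}$, where

$$a_{k,i}=p_im_i\mathbf 1\{i\in\mathcal U_k\},\qquad G_{k,i}=\nabla f_i(\tilde w_{k,i})+2L(w_k-\tilde w_{k,i}).$$

For every point $v$,

$$\|G_{k,i}-\nabla f_i(v)\|\le3L\big(\|w_k-v\|+\|w_{k+1-m_i}-v\|+W\sqrt{\rho_i}\big).\tag{8}$$

Extend the schedule periodically to all integers $k$. Define the centered sawtooth

$$D_{k,i}=p_i\Big(\frac{m_i-1}2-\big((k-o_i)\bmod m_i\big)\Big).$$

It satisfies

$$D_{k+1,i}-D_{k,i}=a_{k,i}-p_i,\qquad|D_{k,i}|\le p_iM.\tag{9}$$

For a family of vectors $g=(g_i)$, let $|g|=\max_i\|g_i\|$ and $X_k(g)=\sum_iD_{k,i}g_i$. Call $g$ *balanced* if $\sum_ip_ig_i=0$. Let $a_k=\sum_ia_{k,i}$.

**Lemma 1:** For every balanced $g$ and every interval $I$ of integers,

$$\sum_{k\in I}(1+a_k)\big(\|X_k(g)\|^2+\|X_{k+1}(g)\|^2\big)\le C\,\Gamma\,(|I|+M^2)\,|g|^2.\tag{10}$$

*Proof:* Assume $|g|\le1$. Let $k$ be uniform over a common period, and let $d=\gcd(m_i,m_j)$. Given $k\bmod d$, the residues of $k$ modulo $m_i$ and $m_j$ are independent. The conditional mean of $D_{k,i}/p_i$ is $(d-1)/2-((k-o_i)\bmod d)$, whose mean square is $(d^2-1)/12$. Cauchy–Schwarz gives

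$$|\mathbb E\,D_{k,i}D_{k,j}|\le p_ip_j(d^2-1)/12.\tag{11}$$

For zero offsets, the expectation equals the right side. This is a discrete form of the classical Franel–Landau identity. In particular, $\mathbb E\|X_k\|^2\le\Gamma/12$.

We use the large sieve inequality [16] in its dual form. If real numbers $\xi_r$ are $\delta$-separated modulo one, then

$$\sum_{k\in I}\Big|\sum_rc_re^{2\pi\mathrm ik\xi_r}\Big|^2\le(|I|+\delta^{-1})\sum_r|c_r|^2.$$

The frequencies of $X_k$ are fractions with denominator at most $M$, so distinct ones are $M^{-2}$-separated. Applying the inequality to each coordinate and using Parseval's identity,

$$\sum_{k\in I}\|X_k\|^2\le(|I|+M^2)\,\Gamma/12.\tag{12}$$

Balance was not used, so (12) also holds for the scalar sequence $S_k=\sum_iD_{k,i}$.

It remains to insert the weights $a_k$. Interpolate $X$ and $S$ linearly, and put $\theta(t)=t+S(t)$. Then $\theta(k+1)-\theta(k)=a_k$, and balance gives $\|X_{k+1}-X_k\|\le a_k$. Hence $Y(\theta(t))=X(t)$ defines a 1-Lipschitz function $Y$ on $\mathbb R$, and $\|Y(t)\|\le\|X(t)\|+|S(t)|$.

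For any vectors $x,x'$, we have $\int_0^1\|(1-s)x+sx'\|^2ds\ge(\|x\|^2+\|x'\|^2)/6$. For $I=\{k_1,\dots,k_2-1\}$ this gives

$$\sum_{k\in I}a_k(\|X_k\|^2+\|X_{k+1}\|^2)\le6\int_{\theta(k_1)}^{\theta(k_2)}\|Y\|^2\le12\int_{\theta(k_1)}^{\theta(k_2)}(\|X\|^2+S^2).$$

The range of integration has length at most $|I|+2M$. Convexity and (12) finish the proof. ∎

The proof of (5) uses only (8)–(10).

**Step 1: descent along reference points.** Let $\gamma=\eta M$ and $B=K/M$. Split the steps into frames $I_b=\{bM,\dots,(b+1)M-1\}$. By (9), $\sum_{k\in I_b}a_{k,i}\le3p_iM$. Define $v_b$ by

$$v_b=w_{bM}+\eta\sum_iD_{bM,i}\nabla f_i(v_b).$$

The right side is a contraction in $v_b$ with constant at most $\gamma L\le c$, so $v_b$ exists. Put

$$P_b=\|\nabla F(v_b)\|,\qquad R_b=\frac1M\sum_{k\in I_b}\sum_ia_{k,i}\|G_{k,i}-\nabla f_i(v_b)\|,\qquad d_b=\|v_{b+1}-v_b\|.$$

The family $g^b=(\nabla f_i(v_b)-\nabla F(v_b))_i$ is balanced. For $bM\le k\le(b+1)M$, summing the updates gives

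$$w_k=v_b-\eta\sum_iD_{k,i}\nabla f_i(v_b)-\eta(k-bM)\nabla F(v_b)-r_k,\qquad\|r_k\|\le\gamma R_b.$$

Consequently,

$$\|w_k-v_b\|\le\eta\|X_k(g^b)\|+2\gamma(P_b+R_b).\tag{13}$$

Taking $k=(b+1)M$ also gives $\|v_{b+1}-v_b+\gamma\nabla F(v_b)\|\le\gamma R_b+\gamma Ld_b$. For small $c$, smoothness then yields

$$d_b\le2\gamma(P_b+R_b),\qquad F(v_{b+1})\le F(v_b)-\tfrac14\gamma P_b^2+\gamma R_b^2.\tag{14}$$

Also, $\|v_0-w_0\|\le2\gamma(\sigma+\|\nabla F(w_0)\|)$ and $\|\nabla F(w_0)\|^2\le2L\Delta$. Thus $F(v_0)-\inf F\le C(\Delta+L\gamma^2\sigma^2)$. Writing $\|\cdot\|_2$ for the Euclidean norm over $0\le b<B$, we obtain

$$\|P\|_2^2\le C(\Delta/\gamma+L\gamma\sigma^2)+4\|R\|_2^2.\tag{15}$$

**Step 2: the gradient errors.** Define seminorms by

$$Q_b(g)^2=\frac1M\sum_{k\in I_b}(1+a_k)\big(\|X_k(g)\|^2+\|X_{k+1}(g)\|^2\big),$$

and put $Q_b=Q_b(g^b)$. Apply (8) with $v=v_b$, and bound the term with $w_k$ by (13).

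For the stale term, first suppose $k\ge m_i$. Then $k-m_i$ is the previous upload of user $i$. It has the same weight and lies in $I_b$ or $I_{b-1}$. Apply (13) in that frame, adding $d_{b-1}$ if needed. If instead $k<m_i$, then $b=0$ and the stale model is $w_0$, for which $\|X_0(g^0)\|\le M\sigma$.

Cauchy–Schwarz within each frame now gives

$$\|R\|_2\le C\eta L\|Q\|_2+C\gamma L(\|P\|_2+\|R\|_2)+CL\bar\delta\sqrt B+C\gamma L\sigma,\tag{16}$$

where $\bar\delta=W\sum_ip_i\sqrt{\rho_i}$.

**Step 3: the changing heterogeneity.** Lemma 1 concerns a fixed family, whereas $g^b$ changes with $b$. Let $J=2^s\le B$, and put $b_l=2^l\lfloor b/2^l\rfloor$. Decompose

$$g^b=g^{b_s}+\sum_{l<s}\big(g^{b_l}-g^{b_{l+1}}\big).$$

The first term is constant on intervals of $J$ frames and has norm at most $\sigma$. By (10), it contributes at most $C\sigma\sqrt{\Gamma B(1+M/J)}$ to $\|Q\|_2$.

The $l$-th difference is constant on each dyadic interval $[b',b'+2^l)$. There it is either zero or has squared norm at most $4L^22^l\sum_{b'-2^l\le b<b'}d_b^2$. By (10), it contributes at most $CL\sqrt{\Gamma2^l(2^l+M)}\,\|d\|_2$.

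These contributions grow geometrically in $l$. Using (14),

$$\eta L\|Q\|_2\le C\eta L\sigma\sqrt{\Gamma B(1+M/J)}+C(\eta L)^2M\sqrt{\Gamma J(J+M)}\,(\|P\|_2+\|R\|_2).\tag{17}$$

The last term is absent when $J=1$.

**Step 4: choosing $J$.** Take the largest power of two $J\le B$ with $(\eta L)^4M^2\Gamma J(J+M)\le c_1$, or $J=1$ if there is none. When $c_1$ and $c$ are small, the terms containing $\|P\|_2+\|R\|_2$ in (16) and (17) can be absorbed. Together with (15), this gives

$$\|P\|_2^2+\|R\|_2^2+(\eta L)^2\|Q\|_2^2\le C\Big[\frac\Delta\gamma+L\gamma\sigma^2+(\eta L\sigma)^2\Gamma B\Big(1+\frac MJ\Big)+L^2\bar\delta^2B\Big].$$

By (13), the left side of (5) is at most $C/B$ times this quantity.

By the choice of $J$, at least one of three cases holds: $J\ge M$, or $2J>B$, or $6(\eta L)^4M^3\Gamma J>c_1$. In every case,

$$M/J\le1+2M^2/K+C(\eta L)^4\Gamma M^4.$$

Substituting this and $\bar\delta^2\le W^2\sum_ip_i\rho_i$ proves (5).

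**Step 5: the converse.** Take $f_i(w)=Lw^2/2+g_iw$ on $\mathbb R$ and $w_0=0$. Let $g_i=-(1-\pi)\sigma$ in tier 1 and $g_i=\pi\sigma$ elsewhere. This family is balanced. By the equality case of (11), $X_k(g)$ has mean zero and mean square $\pi^2\sigma^2\Gamma/12$ over a common period.

In one step, $w_k+\eta X_k$ changes by at most $C\eta LM\max_{k-M<j\le k}|w_j|$. Project this sequence onto the mean-zero sequences on one common period $I$ with $|I|\ge M$. If $I^-$ is the preceding period, we get

$$\eta\|X\|_{\ell^2(I)}\le\|w\|_{\ell^2(I)}+O(\eta)\|w\|_{\ell^2(I^-\cup I)}.$$

The implied constant depends only on $L$ and the schedule. Squaring and summing over periods proves (6). ∎

## Appendix B: Proof of Theorem 2

For Schedule A, take $M=2n$. At most $2n/d$ of the periods are divisible by $d$, so

$$\Gamma\le n^{-2}\sum_{d\le2n}d^2(2n/d)^2=8n.$$

Its first $K$ steps contain at most $K$ uploads.

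For Schedule B, let $a_{k,i}$ indicate the user visited at step $k$, and put $D_{k,i}=\sum_{j<k}(a_{j,i}-1/n)$. Then (9) holds with $M=n$, and (8) holds without its stale and pruning terms. We prove (10) with $n$ in place of $\Gamma$.

Let $g$ be balanced with $|g|\le1$, and extend it by zero to $\mathbb F_N$. The values of $X_k$ in pass $e$ form a subsequence of the prefix sums

$$Z_{e,j}=\sum_{j'<j}g(\omega^ex_{j'}),\qquad0\le j<N.$$

Each prefix splits into at most one dyadic interval of each length $2^l<N$. A given interval of length $2^l$ is used by at most $2^l$ prefixes. Its labels form a coset of $\omega^eH_l$, where $H_l$ is spanned by the first $l$ basis vectors.

Let $\hat g(\chi)$ be the orthonormal Fourier coefficients of $g$ on the additive group. Parseval's identity gives

$$\sum_{\text{cosets }V\text{ of }\omega^eH_l}\Big\|\sum_{x\in V}g(x)\Big\|^2=2^l\sum_{\chi\text{ trivial on }\omega^eH_l}\|\hat g(\chi)\|^2.\tag{18}$$

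The trivial character has coefficient zero. For any other $\chi$, the characters $x\mapsto\chi(\omega^ex)$ are distinct over $N-1$ consecutive values of $e$. At most $N/2^l$ of them are trivial on $H_l$. The sum of (18) over these passes is therefore at most $N\sum_x\|g(x)\|^2\le Nn$.

Minkowski's inequality now gives, over the same passes,

$$\sum_{e}\sum_j\|Z_{e,j}\|^2\le\Big(\sum_{2^l<N}\sqrt{2^lNn}\Big)^2\le24n^3.$$

These passes contain at least $n^2/2$ steps. Covering $I$ by such groups gives $\sum_{k\in I}\|X_k\|^2\le Cn(|I|+n^2)$. Since $a_k=1$, this proves (10).

Thus (5) holds for both schedules with $\Gamma$ and $M$ replaced by $Cn$. Let $K$ be the least multiple of $M$ above $C\Delta/(\eta\varepsilon^2)$, so that $K\le CT^*$. With the stated $\eta$, the terms on the first line of (5) are small multiples of $\varepsilon^2$. The two remaining nonzero terms are at most small multiples of

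$$\varepsilon^2\,\frac{\sigma^{4/3}\varepsilon^{2/3}}{L\Delta}\qquad\text{and}\qquad\varepsilon^2\,\frac{\sigma\varepsilon}{L\Delta}.$$

Both fractions are at most one because $\varepsilon\le\varepsilon_0$. ∎

## Appendix C: Proof of Theorem 3

### 1) The losses

Multiplying the losses by a constant and dividing the step sizes by it preserves the iterates and the claimed bounds. We may therefore assume $L=C_0$, where $C_0\ge4$ is an absolute constant. Then $\eta_k\le1/4$. Put $\sigma_0=\sigma/C_0$.

Write $w=(z,u,y)$ with $z$ and $u$ scalar, and start at the origin. Let

$$\phi(u,y)=\tfrac12(u^2+\|y\|^2)+\operatorname{dist}\big((u,y),\mathcal K\big)^2,\qquad\mathcal K=\{(u,y):\|y\|\le u\}.$$

This function is 3-smooth and 1-strongly convex, with its minimum at the origin. For $u\ge0$, its last term equals $\frac12(\|y\|-u)_+^2$.

Let $\psi(y)=y\,\vartheta(\|y\|^2/\sigma_0^2)$, where $\vartheta$ is a fixed smooth cutoff equal to 1 on $[0,2]$ and 0 on $[4,\infty)$. We use

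$$f_i(z,u,y)=h(z)+\phi(u,y)+\langle g_i(z),\psi(y)\rangle.\tag{19}$$

The functions constructed below satisfy:

- $h'$ is 2-Lipschitz and $-\varepsilon\le h'\le0$;
- $\sum_ig_i=0$, $\|g_i\|\le\sigma_0$ and $\|g_i'\|\le3/2$;
- $g_i'$ is $(6/\sigma_0)$-Lipschitz.

For large $C_0$, Assumptions 1 and 3 follow in every dimension. Since $F=h+\phi$, the initial gap is $h(0)-\inf h$, and

$$\|\nabla F(w)\|\ge\max\{|h'(z)|,u\}.\tag{20}$$

Let $\bar g_k=\sum_{i\in\mathcal U_k}(\eta_{k,i}/\eta_k)g_i(z_k)$. By induction, $u_k\ge0$, $\|y_k\|\le\sigma_0$, and

$$y_{k+1}=(1-\beta_k\eta_k)y_k-\eta_k\bar g_k,\qquad u_{k+1}\ge(1-2\eta_k)u_k+\eta_k\|y_k\|,\tag{21}$$

for some $\beta_k\in[1,2]$. Thus oscillation of $y$ keeps $u$ positive. Also,

$$|z_{k+1}-z_k|\le(\varepsilon+\tfrac32\sigma_0)/4\le\sigma_0/2.\tag{22}$$

### 2) Oscillation keeps the gradient large

Split the steps greedily into consecutive *blocks* of at most $n/2$ uploads. Two consecutive blocks together have more than $n/2$ uploads, so there are at most $4T/n+1$ blocks. The *length* of a set of steps means the sum of their $\eta_k$.

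An interval of steps has *margin* $\tau$ if every block meeting it has a unit vector $v$ with two properties:

- $|\langle g_i(z),v\rangle|\le2\tau$ for all $i$ and $z$;
- $\langle g_i(z_k),v\rangle\ge\tau$ for every step $k$ in both the block and the interval, and every $i\in\mathcal U_k$.

**Lemma 2:** If an interval $I$ has margin $\tau$, has length $\Lambda\ge1$, and meets $q$ blocks, then

$$\sum_{k\in I}\eta_k\|y_k\|\ge\frac{\tau\Lambda}{2400}\min\Big\{1,\frac\Lambda q\Big\}.$$

*Proof:* Let $A=(\tau/48)\min\{1,\Lambda/q\}$. Call step $k$ *quiet* if $\|y_k\|<A$, and *loud* otherwise.

Fix a block and its vector $v$, and put $t_k=\langle y_k,v\rangle$. By (21), at every step of the run we have $|t_k|\le2\tau$ and $|t_{k+1}-t_k|\le6\tau\eta_k$. On the steps of $I$ in this block, (21) also gives

$$|t_k|<A\ \Rightarrow\ t_{k+1}\le t_k-\tau\eta_k/2,\qquad\quad t_k\le-A\ \Rightarrow\ t_{k+1}\le-A.$$

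Hence the quiet steps of $I$ in this block, except the last one, have total length at most $4A/\tau$. Over all blocks, the quiet steps with $\eta_k<8A/\tau$ therefore have length at most $12qA/\tau\le\Lambda/4$.

After a quiet step with $\eta_k\ge8A/\tau$, we have $t_{k+1}\le-A-\tau\eta_k/4$. Loud steps of length at least $\eta_k/24$ must then pass before the next quiet step. These loud runs are disjoint. They lie in $I$, except possibly the run after the last quiet step of $I$, and that step has length at most $1/4$.

If $\Lambda_1$ is the length of the loud steps in $I$, we conclude that $\Lambda\le25\Lambda_1+\Lambda/4+1/4$. Thus $\Lambda_1\ge\Lambda/50$, and the sum is at least $A\Lambda/50$. ∎

By Lemma 2, $h$ needs a steep slope only where the schedule takes many small steps. The next lemma bounds the resulting decrease of $h$.

**Lemma 3:** Suppose the steps $k_1,\dots,k_2-1$ meet $q$ blocks and $\varepsilon\le c\tau$. There are numbers $\lambda_k\in(0,\varepsilon]$, with $\lambda_{k_1}=\lambda_{k_2}=\varepsilon$, that depend only on $\varepsilon$, $\tau$, the step sizes and the block boundaries, and have the following properties. Set $z_{k+1}=z_k+\eta_k\lambda_k$ and $h'(z_k)=-\lambda_k$, and interpolate $h'$ linearly. Then:

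1. $h'$ is 2-Lipschitz on $[z_{k_1},z_{k_2}]$;
2. $h(z_{k_1})-h(z_{k_2})\le C\varepsilon^2(1+q\varepsilon/\tau)$;
3. if these steps have margin $\tau$, then $\max\{\lambda_k,u_k\}\ge\varepsilon$ for $k_1\le k\le k_2$.

*Proof:* The case $k_1=k_2$ is trivial. Otherwise, cut the steps greedily into segments of length in $[1,2)$, with a possibly shorter last segment.

Let $c_2=e^{-16}/2400$. We may assume $c_2\tau/\varepsilon\ge2$. Call a segment *crowded* if it meets more than $c_2\tau/\varepsilon$ blocks. A crowded segment contains at least half that many block starts, so at most $Cq\varepsilon/\tau$ segments are crowded.

Mark the first segment, the last segment, and the successor of each crowded segment. Put $s_k=\sum_{j<k}\eta_j$. Let $\mathcal M$ be the union of the closed $s$-intervals of the marked segments, and define

$$\lambda_k=\varepsilon\exp\big(-\operatorname{dist}(s_k,\mathcal M)\big).$$

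Then $|\lambda_{k+1}-\lambda_k|\le2\eta_k\lambda_k$, which proves 1. The decrease of $h$ is at most $C\varepsilon^2\int e^{-2\operatorname{dist}(s,\mathcal M)}ds$. Each marked segment adds at most 3 to this integral, which proves 2.

If $s_k\in\mathcal M$, then $\lambda_k=\varepsilon$. Otherwise, the preceding segment has length at least one and is not crowded. By Lemma 2, the sum of $\eta_j\|y_j\|$ over that segment is at least $e^{16}\varepsilon$. The steps from its start up to $k$ have length at most 4, and $1-2\eta_j\ge e^{-4\eta_j}$. So (21) gives $u_k\ge\varepsilon$. ∎

For each block $b$, choose a set $V_b$ of exactly $\lfloor n/2\rfloor$ users that contains all users active in the block. Put $\nu=\lfloor n/2\rfloor/n\in[1/3,1/2]$.

### 3) Proof of part (b)

Take $y\in\mathbb R^n$ and the constant vectors

$$g_i=\sigma_0(e_i-\mathbf 1/n).\tag{23}$$

For block $b$, let $v$ be the unit vector along $\mathbf 1_{V_b}-\nu\mathbf 1$. Then

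$$\langle g_i,v\rangle=2\tau\big(\mathbf 1\{i\in V_b\}-\nu\big),\qquad\tau=\frac{\sigma_0}{2\sqrt{n\nu(1-\nu)}}\ge\frac{\sigma_0}{\sqrt n}.$$

The whole run thus has margin $\tau$, whichever users are selected.

Apply Lemma 3 to the whole run. Put $h'=-\varepsilon$ to the left of 0. To the right of $z_K$, let $h'$ rise linearly to zero over a distance $\varepsilon$ and then stay zero. These losses depend only on the quantities that an adaptive order fixes in advance.

By (20), every iterate has gradient norm at least $\varepsilon$. The initial gap is at most

$$C\varepsilon^2+\frac{CT\varepsilon^3}{\sqrt n\,\sigma}\le\Delta.$$

This proves (b).

### 4) Proof of part (a)

If $\varepsilon\le c\sigma/\sqrt n$, part (b) supplies the second term of $T^*$. Otherwise, that term is at most a constant times the first. It remains to treat $T\le cn\Delta\sigma^{1/3}\varepsilon^{-7/3}$.

Let $J=\lfloor(\sigma_0/\varepsilon)^{4/3}\rfloor$, take $y\in\mathbb R^J$, and put $\tau=\sigma_0/(2\sqrt J)$. Then $\varepsilon/\tau\le2(\varepsilon/\sigma_0)^{1/3}$ is small. To any $J$ consecutive blocks, numbered $1,\dots,J$, attach the vectors

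$$\tilde g_i=\frac{\sigma_0}{\sqrt J}\sum_{b=1}^J\big(\mathbf 1\{i\in V_b\}-\nu\big)e_b.\tag{24}$$

If fewer than $J$ blocks remain, omit the missing terms. These vectors sum to zero, have norm at most $\sigma_0$, and have coordinates bounded by $2\tau$. Users active in block $b$ satisfy $\langle\tilde g_i,e_b\rangle\ge\tau$.

We build $h'$ and $g_i$ from left to right in stages. A stage begins at a step $k_0$ whose position $\bar z=z_{k_0}$ is to the right of all earlier iterates. The functions are then fixed on $(-\infty,\bar z]$, with $h'(\bar z)=-\varepsilon$ and $g_i(\bar z)=g_i'(\bar z)=0$. Initially $k_0=0$ and $\bar z=0$, with $h'=-\varepsilon$ and $g_i=0$ on the negative axis.

A stage uses (24) for the $J$ blocks beginning with the one that contains step $k_0$. Let $r(s)=3s^2-2s^3$.

1. **Switch on.** On $[\bar z,\bar z+\sigma_0]$, set $h'=-\varepsilon$ and $g_i(z)=r((z-\bar z)/\sigma_0)\,\tilde g_i$. Run the schedule until the first index $k_1$ with $z_{k_1}\ge\bar z+\sigma_0$. Extend $h'$ and $g_i$ as constants up to $z_{k_1}$.
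2. **Hold.** Let $k_2$ be the larger of $k_1$ and the first index after the chosen blocks. Keep $g_i=\tilde g_i$, and define $h'$ on $[z_{k_1},z_{k_2}]$ by Lemma 3. Here $g_i'=0$, so $z$ follows the path prescribed in that lemma. These steps have margin $\tau$.
3. **Switch off.** From $z_{k_2}$ onward, set $h'=-\varepsilon$. Keep $g_i$ constant for a distance $\sigma_0$. Lower it to zero over the next distance $\sigma_0$ using $1-r$, and then keep it zero. The first iterate beyond this ramp begins the next stage.

If the run ends during a stage, complete the remaining ramps and flatten $h$ as in part (b). Each extension is made to the right of all points already used, so earlier iterates never change.

On a ramp, the last term of (19) may stall $z$ or push it backward. It cannot push $z$ back into a finished holding region. Backward moves start only on ramps, and by (22) each has size at most $\sigma_0/2$. Every holding region is followed by an interval of length $\sigma_0$ on which $z$ only moves forward.

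Consequently, outside the holding phases we have $h'(z_k)=-\varepsilon$. During them, Lemma 3 applies. By (20), every iterate has gradient norm at least $\varepsilon$.

Finally, we bound the initial gap. Outside its holding region, a stage occupies a distance of at most $4\sigma_0$. Since $J\varepsilon/\tau\le2\sigma_0/\varepsilon$, each stage lowers $h$ by at most

$$4\varepsilon\sigma_0+C\varepsilon^2(1+J\varepsilon/\tau)\le C\varepsilon\sigma_0.$$

Every stage except the last uses up at least $J$ blocks. The initial gap is therefore at most

$$C\varepsilon\sigma\Big(1+\frac{T}{nJ}\Big)\le C\varepsilon\sigma+\frac{CT\varepsilon^{7/3}}{n\sigma^{1/3}}\le\Delta.\qquad∎$$

## Appendix D: Proof of Theorem 4

**Part (a).** We use the one-step argument of [3]. Let $g_i=\nabla f_i(w^*)$ and $w_k^*=w^*-\eta X_k(g)$. Let $f$ be the loss used at step $k$, and let $\mathcal B$ be its Bregman divergence. Then $w^*_{k+1}=w_k^*-\eta\nabla f(w^*)$, and

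$$\langle\nabla f(w_k)-\nabla f(w^*),\,w_k-w_k^*\rangle=\mathcal B(w_k^*,w_k)+\mathcal B(w_k,w^*)-\mathcal B(w_k^*,w^*).$$

Use strong convexity on the first term, $\|\nabla f(w_k)-\nabla f(w^*)\|^2\le2L\mathcal B(w_k,w^*)$ on the second, and smoothness on the third. For $\eta\le1/L$, this gives

$$\|w_{k+1}-w^*_{k+1}\|^2\le(1-\eta\mu)\|w_k-w_k^*\|^2+\eta^3L\|X_k(g)\|^2.$$

Since $X_k$ vanishes between passes, $w_0^*=w_{nE}^*=w^*$. Unroll the recursion and group the steps into intervals of $\lceil1/(\eta\mu)\rceil$ steps. The bound from Appendix B yields

$$\|w_{nE}-w^*\|^2\le e^{-\eta\mu nE}R_0^2+C\eta^3L\sigma^2n\Big(\frac1{\eta\mu}+n^2\Big).$$

Substituting $\eta$ proves (a).

**Part (b).** Rescale so that $L=4$; then $\mu\le1$. Take

$$f_i(u,y)=\phi(\sqrt\mu\,u,\,y)+\langle g_i,y\rangle,\qquad w_0=(R_0,0).$$

These losses are $\mu$-strongly convex and 3-smooth, and $w^*=0$.

With $\sigma_0=\sigma$, choose $g_i$ either by (23), or by (24) with $J$ equal to the total number of blocks. That number is at most $5E$. The better choice gives the whole run a margin with $\tau^2\ge c\sigma^2/\min\{n,E\}$. For adaptive orders, use (23).

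The recursion for $y$ in (21) is unchanged, so Lemma 2 applies. The recursion for $u$ becomes

$$u_{k+1}\ge(1-2\mu\eta_k)u_k+\sqrt\mu\,\eta_k\|y_k\|.$$

If the run has length at most $2/\mu$, then $u_K\ge e^{-8}R_0$. Otherwise, take a final interval of length $\Lambda\in[1/\mu,2/\mu]$. Since $\Lambda\le E$, Lemma 2 gives

$$u_K\ge c\sqrt\mu\,\tau\Lambda^2/E\ge\frac{c\,\tau}{\mu^{3/2}E}.$$

Squaring proves (b). ∎

## References

[1] X. Zhang, Y. Deng, and T. Mahmoodi, "TT-Prune: Joint model pruning and resource allocation for communication-efficient time-triggered federated learning," arXiv:2511.04653, 2025.

[2] X. Zhou, Y. Deng, H. Xia, S. Wu, and M. Bennis, "Time-triggered federated learning over wireless networks," *IEEE Trans. Wireless Commun.*, vol. 21, no. 12, pp. 11066–11079, 2022.

[3] K. Mishchenko, A. Khaled, and P. Richtárik, "Random reshuffling: Simple analysis with vast improvements," in *Proc. NeurIPS*, 2020.

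[4] L. M. Nguyen, Q. Tran-Dinh, D. T. Phan, P. H. Nguyen, and M. van Dijk, "A unified convergence analysis for shuffling-type gradient methods," *J. Mach. Learn. Res.*, vol. 22, 2021.

[5] I. Safran and O. Shamir, "How good is SGD with random shuffling?" in *Proc. COLT*, 2020.

[6] S. Rajput, A. Gupta, and D. Papailiopoulos, "Closing the convergence gap of SGD without replacement," in *Proc. ICML*, 2020.

[7] J. Cha, J. Lee, and C. Yun, "Tighter lower bounds for shuffling SGD: Random permutations and beyond," in *Proc. ICML*, 2023.

[8] S. Rajput, K. Lee, and D. Papailiopoulos, "Permutation-based SGD: Is random optimal?" in *Proc. ICLR*, 2022.

[9] Y. Lu, W. Guo, and C. De Sa, "GraB: Finding provably better data permutations than random reshuffling," in *Proc. NeurIPS*, 2022.

[10] Y. Lu, S. Y. Meng, and C. De Sa, "A general analysis of example-selection for stochastic gradient descent," in *Proc. ICLR*, 2022.

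[11] A. Koloskova, N. Doikov, S. U. Stich, and M. Jaggi, "On convergence of incremental gradient for non-convex smooth functions," in *Proc. ICML*, 2024.

[12] S. Wang and M. Ji, "A unified analysis of federated learning with arbitrary client participation," in *Proc. NeurIPS*, 2022.

[13] A. Mahran, A. Maranjyan, and P. Richtárik, "Rescaled asynchronous SGD: Optimal distributed optimization under data and system heterogeneity," arXiv:2605.13434, 2026.

[14] A. Maranjyan and P. Richtárik, "Ringleader ASGD: The first asynchronous SGD with optimal time complexity under data heterogeneity," arXiv:2509.22860, 2025.

[15] Y. Drori and O. Shamir, "The complexity of finding stationary points with stochastic gradient descent," in *Proc. ICML*, 2020.

[16] H. L. Montgomery and R. C. Vaughan, "The large sieve," *Mathematika*, vol. 20, pp. 119–134, 1973.
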